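# Merit Functions and the Uniform P-Property: A Trichotomy for Nonlinear, Second-Order Cone and Semidefinite Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** J.-S. Chen proved, under monotonicity assumptions, that a merit function for the second-order cone complementarity problem has bounded level sets and gives a global error bound. He asked whether the P-properties of Tao and Gowda would suffice. We answer this question for the uniform P-property on every symmetric cone, and we also decide whether a solution must exist. On the nonnegative orthant, continuity of the mapping is known to be enough. On products of second-order cones, we prove that every *polynomial* uniform P-mapping has a solution, bounded level sets and a global Hölder error bound. On every non-polyhedral symmetric cone, each of these conclusions fails for some real-analytic, globally Lipschitz uniform P-mapping. If the cone has an irreducible factor of rank at least three, each fails for a *quadratic* uniform P-mapping. For such quadratic mappings, deciding solvability of the semidefinite problem is NP-hard.

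## 1 Introduction

Let $V$ be a Euclidean Jordan algebra with product $\circ$ and cone of squares $\mathcal K$, and let $F:V\to V$ be continuous. The complementarity problem asks for $\zeta\in V$ such that
$$\zeta\in\mathcal K,\qquad F(\zeta)\in\mathcal K,\qquad \langle F(\zeta),\zeta\rangle=0. \tag{1}$$
Its solution set is denoted by $\mathrm{SOL}$. The main cases are the nonlinear complementarity problem (NCP), the second-order cone complementarity problem (SOCCP) and the semidefinite complementarity problem (SDCP). In these cases $\mathcal K$ is, respectively, an orthant, a product of second-order cones, and a cone of positive semidefinite matrices.

One approach to (1) is to minimize a merit function. Building on [6, 18], Chen [5] studied, for the SOCCP,
$$f(\zeta):=\frac\alpha2\|(F(\zeta)\circ\zeta)_+\|^2+\frac12\|\phi_{\rm FB}(F(\zeta),\zeta)\|^2, \tag{2}$$
where $\phi_{\rm FB}(x,y):=(x^2+y^2)^{1/2}-x-y$ and $(\cdot)_+$ is the projection onto $\mathcal K$. For $\alpha>0$ he proved that $f$ gives a global error bound if $F$ is strongly monotone. He also proved that $f$ has bounded level sets if $F$ is monotone and *strictly feasible*, meaning that $\zeta,F(\zeta)\in\operatorname{int}\mathcal K$ for some $\zeta$. He closed by asking whether these hypotheses can be weakened along the chain of Tao and Gowda [17]:
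$$\text{strongly monotone}\Rightarrow\text{uniform Jordan P}\Rightarrow\text{uniform P}\Rightarrow\text{P}.$$
The definitions are recalled in Sec. 2. Three conclusions are at stake.

- **(S)** $\mathrm{SOL}\ne\emptyset$.
- **(B)** Every level set $\{\zeta\mid f(\zeta)\le\gamma\}$ is bounded.
- **(E)** If $\mathrm{SOL}\neq\emptyset$, then $\operatorname{dist}(\zeta,\mathrm{SOL})\le\omega(f(\zeta))$ for all $\zeta\in V$, for some nondecreasing $\omega:\mathbb R_+\to\mathbb R_+$ with $\omega(s)\to0$ as $s\to0$.

In (E) the distance must be taken to the solution set, since even affine P-mappings can have several solutions [11].

For the NCP, the uniform P-property is the classical hypothesis for these conclusions [9, 15]. Affine P-mappings on general symmetric cones were treated by Gowda, Sznajder and Tao [12]. For nonlinear mappings on non-polyhedral cones, the results known to us use other hypotheses: $R_0$-type conditions [14, 17], the uniform Jordan P-property [16, 17], the uniform Cartesian P-property [7], or uniform nonsingularity [8]. Under the uniform Jordan P-property, (B) for $\alpha>0$ follows at once by comparing $\zeta$ with $0$. The uniform P-property allows two points to be compared only when their difference operator commutes with the difference of their images. A fixed comparison point is then of no use.

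We show that the answer depends on the largest rank $r$ of a simple factor of $V$. For mappings with the uniform P-property and any $\alpha\ge0$, it is as follows.

| Cone | (S), (B), (E) hold for every | Each of (S), (B), (E) fails for some |
|---|---|---|
| $r=1$ (NCP) | continuous mapping | |
| $r=2$ (non-polyhedral SOCCP) | polynomial mapping, or rational mapping without real poles | real-analytic, semialgebraic, globally Lipschitz mapping |
| $r\ge3$ (e.g., SDCP of order at least 3) | affine mapping | quadratic mapping |

The positive entries for $r=1$ and for affine mappings are essentially the known results cited above. To our knowledge, the other three entries are new.

The positive result for $r=2$ needs no monotonicity, feasibility or growth assumption. Its proof constructs a moving comparison point from the surjectivity of injective polynomial mappings. All of our counterexamples are strictly feasible. We also show that the positive result becomes false if the uniform P-property is replaced by the P-property.

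Throughout, $\alpha\ge0$ is fixed, $e$ is the unit of $V$, and $x\succeq y$ means $x-y\in\mathcal K$. We use the inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$. On a second-order cone it is a constant multiple of the usual one, which affects none of our statements.

## 2 Preliminaries

In this section, we collect standard facts from [10, 12] and two lemmas.

Each $x\in V$ has a spectral decomposition, and $\lambda_{\max}(x)$ denotes its largest eigenvalue. We write $x_-:=(-x)_+$ and $|x|:=x_++x_-$. With $L_xy:=x\circ y$, the elements $x,y$ *operator commute* if $L_xL_y=L_yL_x$. The pair $(x,y)$ is *complementary* if $x,y\in\mathcal K$ and $\langle x,y\rangle=0$, or equivalently if $x=(x-y)_+$. A complementary pair operator commutes and satisfies $x\circ y=0$. We also use
$$\lambda_{\max}(x\circ y)\le\|x\|\,\|y\|,\qquad\qquad z\succeq0,\ z^2\succeq x^2\ \Longrightarrow\ z\succeq|x|.$$

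Write $V=V_1\oplus\cdots\oplus V_m$ with simple factors $V_j$, and let $r$ be their largest rank. By the classification of simple algebras, $V$ has a subalgebra isomorphic to the algebra $\mathbb S^r$ of real symmetric matrices. In $\mathbb S^r$, operator commutation is ordinary commutation.

If $r\le2$, each factor is an algebra $\mathbb L^n=\mathbb R\times\mathbb R^{n-1}$ with
$$(x_1,\bar x)\circ(y_1,\bar y)=(x_1y_1+\bar x^T\bar y,\ x_1\bar y+y_1\bar x),$$
whose cone is $\mathcal K^n=\{x\mid x_1\ge(\bar x^T\bar x)^{1/2}\}$. For $n=1$ the part $\bar x$ is absent. Two elements of $\mathbb L^n$ operator commute if and only if $\bar x$ and $\bar y$ are linearly dependent. Moreover, the equation $x\circ y=0$ gives
$$(x,y)\text{ complementary},\ x\ne0\quad\Longrightarrow\quad y=\tau(x_1,-\bar x)\ \text{ for some }\tau\ge0. \tag{3}$$
We identify $\mathbb L^3$ with $\mathbb R\times\mathbb C$, and with $\mathbb S^2$ through
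$$(t,z)\mapsto\begin{bmatrix}t+\operatorname{Re}z&\operatorname{Im}z\\ \operatorname{Im}z&t-\operatorname{Re}z\end{bmatrix}.$$

We now recall the definitions of [17]. Call $(h,k)=(\zeta-\xi,\ F(\zeta)-F(\xi))$, with $\zeta,\xi\in V$, a *difference pair* of $F$. Then $F$ has

- the *uniform Jordan P-property* if, for some $\rho>0$, all difference pairs satisfy
$$\lambda_{\max}(h\circ k)\ge\rho\|h\|^2; \tag{4}$$
- the *uniform P-property* if, for some $\rho>0$, (4) holds for all difference pairs that operator commute;
- the *P-property* if $h=0$ for every operator commuting difference pair with $h\circ k\preceq0$.

The first lemma compares $\phi_{\rm FB}$ with the natural residual $\phi_{\rm NR}(x,y):=x-(x-y)_+$. That they have the same growth is due to Bi, Pan and Chen [1]. We include a short proof with unoptimized constants.

**Lemma 2.1** *For all $x,y\in V$,*
$$\tfrac12\|\phi_{\rm NR}(x,y)\|\le\|\phi_{\rm FB}(x,y)\|\le4\|\phi_{\rm NR}(x,y)\|.$$

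*Proof.* Put $w=x-y$, $R=x-w_+=y-w_-$, $z=(x^2+y^2)^{1/2}$ and $\phi=z-x-y$. The elements $x'=z-y$ and $y'=z-x$ lie in $\mathcal K$, and $2x'\circ y'=\phi^2$. Since $R+\phi=x'-w_+=y'-w_-$, we have
$$\|R+\phi\|^2=\langle x'-w_+,\,y'-w_-\rangle\le\langle x',y'\rangle=\tfrac12\|\phi\|^2 .$$
This gives the first inequality.

Next, put $M=|w|+R$. Then $x+y=M+R$ and $z^2=M^2+R^2$. Hence $z\succeq|M|$ and
$$\|z-|M|\|^2\le\langle z-|M|,\,z+|M|\rangle=\|R\|^2.$$
Also $\||M|-M\|=2\operatorname{dist}(M,\mathcal K)\le2\|R\|$. As $\phi=z-M-R$, the second inequality follows. □

We call a mapping *rational* if its components are quotients of polynomials whose denominators have no real zeros. Polynomial mappings are included.

**Lemma 2.2** *Let $G:\mathbb R^n\to\mathbb R^n$ be continuous and injective.*

*(a) $G$ is an open mapping.*

*(b) If $G$ is rational, then $G$ is surjective.*

*Proof.* Part (a) is Brouwer's invariance of domain. Part (b) is due to Białynicki-Birula and Rosenlicht [2] for polynomials. For rational mappings, see Borel [4] or Kurdyka [13]. □

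## 3 Solvability, bounded level sets and error bound

In this section, we prove the positive results. They all come from one estimate. We say that $F$ satisfies the *a priori bound* if for every $c\ge0$ there is $c'$ such that
$$\left.\begin{array}{c}(x,y)\text{ complementary},\quad\lambda\ge0,\quad\|u\|\le c,\\ F(x+u)=y-\lambda x+u\end{array}\right\}\ \Longrightarrow\ \|x\|\le c'. \tag{5}$$
The next lemma uses the standard degree argument, as in [12, 17].

**Lemma 3.1** *If a continuous $F$ satisfies the a priori bound, then (S), (B) and (E) hold. If $F$ is also semialgebraic, there are $C,a,b>0$ such that*
$$\operatorname{dist}(\zeta,\mathrm{SOL})\le C\big(f(\zeta)^a+f(\zeta)^b\big)\qquad\forall\zeta\in V. \tag{6}$$

*Proof.* For $s\in[0,1]$, let
$$N_s(w)=sF(w_+)+(1-s)w_+-w_-.$$
Then $N_0$ is the identity. If $s>0$ and $N_s(w)=0$, then $F(w_+)=w_-/s-\frac{1-s}{s}w_+$. By (5) with $u=0$, $w_+$ is bounded independently of $s$. Hence so is $w_-=sF(w_+)+(1-s)w_+$. By homotopy invariance of the Brouwer degree, $N_1$ has a zero $w$, and $w_+$ solves (1). This proves (S).

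Suppose that $f(\zeta)\le\gamma$. Put $w=\zeta-F(\zeta)$ and $u=\zeta-w_+$. Lemma 2.1 gives $\|u\|\le2\sqrt{2\gamma}$, and $F(w_++u)=w_-+u$. By (5) with $\lambda=0$, $w_+$ is bounded in terms of $\gamma$, and hence so is $\zeta$. This proves (B).

The level sets are now compact and the zero level set is $\mathrm{SOL}$. Therefore
$$\omega(s):=\max\{\operatorname{dist}(\zeta,\mathrm{SOL})\mid f(\zeta)\le s\}$$
has the properties required in (E). If $F$ is semialgebraic, so is $\omega$. Near $0$ and near $\infty$, a semialgebraic function of one variable either vanishes or is asymptotic to a multiple of a power [3]. This gives (6). □

We next construct the comparison points. For $t\in[0,1]^m$, let $T:V\to V$ multiply the factor $V_j$ by $t_j$. For $u\in V$, define
$$G_{t,u}(z):=F\big(u+(I-T)z\big)+Tz. \tag{7}$$

**Lemma 3.2** *Let $F$ be continuous and have the P-property.*

*(a) Every $G_{t,u}$ is injective.*

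*(b) If every $G_{t,u}$ is surjective, then the solution $z(t,u)$ of $G_{t,u}(z)=u$ is continuous on $[0,1]^m\times V$.*

*(c) Every $G_{t,u}$ is surjective if $F$ is rational, or if $F$ has the uniform Jordan P-property.*

*Proof.* (a) Suppose that $G_{t,u}(z)=G_{t,u}(z')$, and put $d=z-z'$. Then $h=(I-T)d$ and $k=-Td$ form a difference pair. They operator commute, and $h\circ k=-T(I-T)d^2\preceq0$. Hence $h=0$. It follows that $k=0$ and $d=h-k=0$.

(b) Extend (7) to all $t\in\mathbb R^m$ by first projecting $t$ onto $[0,1]^m$. Then $(t,u,z)\mapsto(t,u,G_{t,u}(z))$ is a continuous bijection of $\mathbb R^m\times V\times V$. Its inverse is continuous by Lemma 2.2(a).

(c) If $F$ is rational, so is $G_{t,u}$, and Lemma 2.2(b) applies.

In the second case, put $h=(I-T)z$. We have
$$F(u+h)-F(u)=G_{t,u}(z)-F(u)-Tz\qquad\text{and}\qquad h\circ Tz\succeq0.$$
Thus (4) yields $\rho\|h\|\le\|G_{t,u}(z)-F(u)\|$. A bound on $G_{t,u}(z)$ therefore bounds $h$, then $Tz$, and then $z$. So the image of $G_{t,u}$ is closed. It is open by Lemma 2.2(a), and hence equals $V$. □

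The following proposition is where the structure of second-order cones enters.

**Proposition 3.1** *Let $r\le2$, and let $F$ be continuous with the uniform P-property. If every $G_{t,u}$ is surjective, then $F$ satisfies the a priori bound.*

*Proof.* Let $x,y,\lambda,u$ be as in (5), and put $v=y-\lambda x$. We choose $t_j$ separately in each factor.

Case (1): If $x_j=0$, put $t_j=1$.

Case (2): If $x_j\ne0$, then (3) gives $\tau_j\ge0$ with
$$v_j=\big((\tau_j-\lambda)x_{j1},\ -(\tau_j+\lambda)\bar x_j\big).$$
Put $t_j=(\tau_j+\lambda)/(1+\tau_j+\lambda)$.

In both cases,
$$t_j\bar x_j+(1-t_j)\bar v_j=0,\qquad(1-t_j)\|v_j\|\le t_j\|x_j\|. \tag{8}$$
Let $z=z(t,u)$ and $\xi=u+(I-T)z$, so that $F(\xi)=u-Tz$. The difference pair of the points $x+u$ and $\xi$ is
$$h=x-(I-T)z,\qquad k=v+Tz.$$
By (8), $t_j\bar h_j+(1-t_j)\bar k_j=0$ for every $j$. Thus $h$ and $k$ operator commute, and (4) applies to them.

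Since $x\circ v=-\lambda x^2$, we have
$$h\circ k=-\lambda x^2-T(I-T)z^2+\big(Tx-(I-T)v\big)\circ z .$$
The first two terms lie in $-\mathcal K$, and $\|Tx-(I-T)v\|\le2\|x\|$ by (8). Therefore
$$\rho\big(\|x\|^2-2\|x\|\|z\|\big)\le\rho\|h\|^2\le\lambda_{\max}(h\circ k)\le2\|x\|\|z\|.$$
It follows that
$$\|x\|\le\Big(2+\frac2\rho\Big)\|z(t,u)\|.$$
By Lemma 3.2(b), the right-hand side is bounded for $t\in[0,1]^m$ and $\|u\|\le c$. □

**Proposition 3.2** *Let $F$ have the uniform P-property, and suppose that one of the following holds.*

*(a) $r=1$ and $F$ is continuous.*

*(b) $r\le2$ and $F$ is rational.*

*(c) $F$ is affine.*

*Then $\mathrm{SOL}$ is nonempty and compact, and (B) and (E) hold. In cases (b) and (c), the global Hölder error bound (6) holds.*

*Proof.* By Lemma 3.1, it suffices to prove the a priori bound. If $r=1$, all elements operator commute, so $F$ has the uniform Jordan P-property. Hence (a) and (b) follow from Lemma 3.2(c) and Prop. 3.1.

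For (c), write $F(x)=Lx+q$. The operator commuting pairs $(x,v)$ with $x\circ v\preceq0$ form a closed cone, which meets the graph of $L$ only at the origin. By compactness, $\|x\|\le C\|v-Lx\|$ on this cone for some $C$. In (5), the pair $(x,v)$ with $v=y-\lambda x$ belongs to the cone, and $v-Lx=Lu+q-u$ is bounded. □

Part (b) covers mappings that are neither monotone nor uniform Jordan P. On $\mathbb L^3$, take
$$F(t,z)=\big(t+p(z),\ (i-1)z+q\big),$$
where $q\in\mathbb C$ and $p$ is any real polynomial in $\operatorname{Re}z$ and $\operatorname{Im}z$. A difference pair operator commutes only if the two values of $z$ agree, and then $k=h$. So (b) applies. However, two distinct points with the same $t$ and the same value of $p$ give $h\circ k\in-\operatorname{int}\mathcal K$.

## 4 Counterexamples and the trichotomy

In this section, we show that the restrictions in Prop. 3.2 are needed. Call $F$ *rigid* if $k=h$ for every difference pair $(h,k)$ that operator commutes. The next lemma lets us work in $\mathbb L^3$ and $\mathbb S^3$.

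**Lemma 4.1** *(a) A rigid mapping is strictly feasible and has the uniform P-property with $\rho=1/\operatorname{rank}V$.*

*(b) Let $W$ be a subalgebra of $V$, let $P$ be the orthogonal projection onto $W$, and let $F:W\to W$ be rigid. Then*
$$\tilde F(x):=F(Px)+x-Px$$
*is rigid on $V$ and has the same solution set as $F$. If one of (S), (B), (E) fails for $F$, it fails for $\tilde F$.*

*Proof.* (a) We have $\lambda_{\max}(h^2)\ge\|h\|^2/\operatorname{rank}V$. Since $e$ operator commutes with every element, $F(se)=F(0)+se$. This lies in $\operatorname{int}\mathcal K$ for large $s$.

(b) Let $(h,k)$ be an operator commuting difference pair of $\tilde F$. Then $p:=k-h$ lies in $W$ and operator commutes with $h$, and $(Ph,\,Ph+p)$ is a difference pair of $F$. For $a,b\in W$,
$$0=\langle(L_hL_p-L_pL_h)a,\,b\rangle=\langle h,\ (p\circ a)\circ b-a\circ(p\circ b)\rangle .$$
The last expression is unchanged when $h$ is replaced by $Ph$. Hence $Ph$ and $p$ operator commute in $W$. Rigidity of $F$ gives $p=0$.

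For $w\in W$, the element $w_+$ is a polynomial in $w$ without constant term. It therefore lies in $W$ and is the same in both algebras. The same is true of square roots. Any solution $x$ for $\tilde F$ satisfies $x=(Px-F(Px))_+\in W$, and $\tilde F=F$ on $W$. So the solution sets agree. On $W$, the two merit functions differ only in the choice between two equivalent norms. This proves the last assertion. □

We begin with second-order cones. Outside the rational class, every NCP can be written as an SOCCP with the uniform P-property. For $z\in\mathbb C$ and $s\ge0$, put
$$g(z)=\sqrt{1+|z|^2},\qquad\mu(z)=\sqrt{4-\frac{|z|^2}{g(z)^2}},$$
$$\ell(z)=\frac{2\operatorname{Re}z}{\mu(z)},\qquad w(s)=\frac12\Big(\mu(s)-\frac{is}{g(s)}\Big).$$
Note that $|w(s)|=1$.

**Proposition 4.1** *Let $\Phi:\mathbb R^m\to\mathbb R^m$ be continuous. For $x=(t_j,z_j)_{j=1}^m\in(\mathbb L^3)^m$, define*
$$F_j(x)=\Big(t_j-\ell(z_j)+\mu(z_j)+\Phi_j\big(\ell(z_1),\dots,\ell(z_m)\big),\ \ \frac{iz_j}{g(z_j)}-2\Big). \tag{9}$$

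*(a) $F$ is rigid.*

*(b) The solutions of (1) are exactly the points $\xi(s)=\big(s_j,\,s_jw(s_j)\big)_{j=1}^m$ for which $s\ge0$, $\Phi(s)\ge0$ and $s^T\Phi(s)=0$.*

*(c) On $\mathbb L^3$, each of (S), (B), (E) fails for some rigid mapping that is real-analytic, semialgebraic and globally Lipschitz.*

*Proof.* (a) The function $g$ is strictly convex on $\mathbb R^2$, with gradient $z/g(z)$. If $z\neq z'$, the vector $z/g(z)-z'/g(z')$ therefore has positive inner product with $z-z'$. After rotation by a right angle, it is linearly independent of $z-z'$. Thus a difference pair operator commutes only if all the $z_j$ agree at the two points. Then $k=h$ by (9).

(b) For $z=sw(s)$, direct substitution gives $\ell(z)=s$ and $iz/g(z)-2=-\mu(s)w(s)$. Hence
$$F_j(\xi(s))=\big(\mu(s_j)+\Phi_j(s),\ -\mu(s_j)w(s_j)\big). \tag{10}$$
So, for $s\ge0$, the point $\xi(s)$ solves (1) if and only if $\Phi(s)\ge0$ and $s^T\Phi(s)=0$.

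Conversely, let $x$ solve (1). The second component of $F_j(x)$ has modulus greater than $1$, so $F_j(x)\ne0$. Hence $x_j$ lies on the boundary of $\mathcal K^3$. If $x_j=0$, take $s_j=0$. Otherwise, (3) gives $x_j=s_j(1,w)$ and $F_j(x)=\nu(1,-w)$ with $s_j,\nu>0$ and $|w|=1$. The second component of (9) then reads
$$w\big(\nu+is_j/g(s_j)\big)=2.$$
This forces $\nu=\mu(s_j)$ and $w=w(s_j)$. Thus $x=\xi(s)$.

(c) Let $m=1$. The functions $z/g(z)$, $\mu$ and $\ell$ are real-analytic and semialgebraic, and they have bounded derivatives. For $\ell$, this uses $\mu\ge\sqrt3$ and the boundedness of $|z|\,\|\nabla\mu(z)\|$. So $F$ has the stated regularity for both choices of $\Phi$ below.

If $\Phi\equiv-1$, there is no solution by (b).

If $\Phi(s)=1/(1+s^2)$, then $\mathrm{SOL}=\{0\}$. By (10), the eigenvalues of $\xi(s)$ and $F(\xi(s))$ in their common Jordan frame are paired as
$$(2s,\ \Phi(s))\qquad\text{and}\qquad(0,\ 2\mu(s)+\Phi(s)).$$
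Hence $f(\xi(s))\to0$ as $s\to\infty$, while $\|\xi(s)\|\to\infty$. So (B) and (E) fail. □

We turn to rank three, where a quadratic mapping suffices. Write $X\in\mathbb S^3$ as
$$X=\begin{bmatrix}a+p&q&u\\ q&a-p&v\\ u&v&d\end{bmatrix},\qquad H:=\tfrac12(p^2+q^2+u^2+v^2).$$
Let $F_0(X)$ be the matrix whose corresponding coordinates are
$$\begin{aligned}a'&=a-H+1,&\quad p'&=u-q+\tfrac12,&\quad u'&=1-u-v,\\ d'&=d+H-\tfrac32,& q'&=p,& v'&=1-v+2(u-q).\end{aligned} \tag{11}$$
Let $\Sigma=\operatorname{diag}(1,1,-1)$. Let $N$ be the matrix with ones in positions $(2,3)$ and $(3,2)$ and zeros elsewhere. We consider the constant shifts
$$F_{\theta,\kappa}(X):=F_0(X)+\theta(N+2I)-\kappa\Sigma.$$

**Proposition 4.2** *There is a positive integer $\theta$ for which the following hold.*

*(a) $F_0$ and all its constant shifts are rigid.*

*(b) The solution set for $F_0$ is unbounded. In particular, (B) fails.*

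*(c) For every $\kappa\ge\theta^2$, the problem for $F_{\theta,\kappa}$ has no solution.*

*(d) For $F_{\theta,0}$, the point $0$ is a solution, but (E) fails.*

*Proof.* (a) For matrices $h,k\in\mathbb S^3$ with unprimed and primed coordinates respectively,
$$(hk-kh)_{12}=2(pq'-qp')+uv'-vu'. \tag{12}$$
If $(h,k)$ is a difference pair, then
$$(p',q',u',v')=\big(u-q,\ p,\ -u-v,\ -v+2(u-q)\big),$$
and (12) equals $2p^2+2(u-q)^2+v^2$. So commutation forces $p=v=0$ and $q=u$. Then
$$h=\begin{bmatrix}a&u&u\\ u&a&0\\ u&0&d\end{bmatrix},\qquad k=\begin{bmatrix}a'&0&-u\\ 0&a'&0\\ -u&0&d'\end{bmatrix},\qquad(hk-kh)_{23}=-u^2 .$$
Hence $u=0$ as well. The two points therefore share the coordinates $p,q,u,v$, and so the value of $H$. By (11), $k=h$.

(b) For $s\ge1$, substitution in (11) gives $F_0(X(s))=Y(s)$, where
$$X(s)=\begin{bmatrix}s^2&s&s\\ s&s^2&1\\ s&1&1\end{bmatrix},\qquad Y(s)=\begin{bmatrix}1&0&-s\\ 0&0&0\\ -s&0&s^2\end{bmatrix}.$$
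With $\xi=(s,1,1)^T$ and $\eta=(1,0,-s)^T$, we have
$$X(s)=\xi\xi^T+\operatorname{diag}(0,s^2-1,0),\qquad Y(s)=\eta\eta^T,\qquad X(s)\eta=0.$$
Thus every $X(s)$ is a solution.

(c) Let $\theta\ge1$ and $\kappa\ge\theta^2$. Suppose that $X$ and $Y=F_{\theta,\kappa}(X)$ are complementary. Put $\Lambda=H+\kappa$ and $Z=X+Y=|X-Y|$. From (11),
$$Z_{23}-Y_{11}+Y_{22}=\theta \tag{13}$$
and
$$X-Y=\Lambda\Sigma+E,$$
where $E$ is a fixed affine function of $(p,q,u,v,\theta)$. Writing $\|\cdot\|_2$ for the spectral norm, we get
$$\|E\|_2^2\le C(H+\theta^2)\le C\Lambda$$
with an absolute constant $C$.

Put $R=Z-\Lambda I-\Sigma\circ E$. Since $Z^2=\Lambda^2I+2\Lambda\,\Sigma\circ E+E^2$, we have
$$2\Lambda R=E^2-(Z-\Lambda I)^2.$$
Every eigenvalue of $X-Y$ lies within $\|E\|_2$ of $\pm\Lambda$, so $\|Z-\Lambda I\|_2\le\|E\|_2$. Hence $\|R\|_2\le C$.

Now $(\Sigma\circ E)_{23}=0$, which gives $Z_{23}=R_{23}$. Also, $Y=\frac12(Z-\Lambda\Sigma-E)$ gives $Y_{jj}=\frac12R_{jj}$ for $j=1,2$. By (13),
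$$\theta=R_{23}-\tfrac12R_{11}+\tfrac12R_{22}\le2C.$$
Thus (c) holds for any integer $\theta>\max\{1,\,2C,\,\|F_0(0)\|_2\}$. We fix such a $\theta$.

(d) Since $N+2I\succeq I$, we have $F_{\theta,0}(0)\succeq0$. So $0$ is a solution. Every solution commutes with its image, and (12) then reads
$$2p^2+2(u-q)^2+(u-q)+v^2-v+\theta u=0.$$
Hence $\theta u\le3/8$ on $\mathrm{SOL}$. The points $\zeta(s)=X(s)-3\theta I$ have $u=s$, so $\operatorname{dist}(\zeta(s),\mathrm{SOL})\to\infty$.

On the other hand, $F_{\theta,0}(\zeta(s))=Y(s)+\theta(N-I)$. Thus $\zeta(s)$ and its image stay at a fixed distance from a complementary pair. Since $\phi_{\rm NR}$ is Lipschitz, Lemma 2.1 shows that the second term of (2) is bounded along $\zeta(s)$. Moreover, $X(s)\circ Y(s)=0$ gives
$$\zeta(s)\circ F_{\theta,0}(\zeta(s))=\theta s^2\Big(\tfrac12N-\operatorname{diag}(1,1,3)\Big)+O(s).$$
This matrix is negative definite for large $s$, so the first term of (2) eventually vanishes. Thus $f(\zeta(s))$ is bounded, and (E) fails. □

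We can now state the main result.

**Theorem 4.1** *Let $V$ be a Euclidean Jordan algebra, let $r$ be the largest rank of its simple factors, and let $\alpha\ge0$. Fix any one of the conclusions (S), (B), (E).*

*(a) It holds for all continuous mappings with the uniform P-property if and only if $r=1$. The same equivalence holds if the mappings are also required to be real-analytic, semialgebraic, globally Lipschitz and strictly feasible.*

*(b) It holds for all polynomial mappings with the uniform P-property if and only if $r\le2$, that is, if and only if $\mathcal K$ is isomorphic to a product of second-order cones. The same equivalence holds with "polynomial" replaced by "rational", or by "strictly feasible and polynomial of degree at most two".*

*Proof.* Sufficiency is Prop. 3.2. If $r\ge2$, then $V$ has a subalgebra isomorphic to $\mathbb L^3$. If $r\ge3$, it has one isomorphic to $\mathbb S^3$. Apply Lemma 4.1 to the mappings of Prop. 4.1(c) and Prop. 4.2, respectively. The extension $F\mapsto\tilde F$ preserves every regularity property listed. □

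Thus a polynomial SOCCP with the uniform P-property is always solvable. For the SDCP, even recognizing solvability is hard.

**Proposition 4.3** *Deciding whether (1) has a solution in $\mathbb S^n$ is NP-hard. This is so even when $F$ is a polynomial mapping of degree at most two, has rational coefficients, and has the uniform P-property with $\rho=1/n$.*

*Proof.* We reduce from Subset Sum. Given positive integers $a_1,\dots,a_m,b$, this problem asks whether $\sum_ja_j\sigma_j=b$ for some $\sigma\in\{0,1\}^m$.

On $\mathbb L^3$, let
$$B(t,z)=(t+1+2\operatorname{Im}z,\ iz-1).$$
Its difference pairs operator commute only if the values of $z$ agree, so $B$ is rigid. At a solution for $B$, operator commutation gives $|z|^2+\operatorname{Im}z=0$. Hence $\sigma:=-\operatorname{Im}z$ lies in $[0,1]$. The points $(0,0)$ and $(1,-i)$ are solutions, with $\sigma=0$ and $\sigma=1$.

Let $A=\max_ja_j$. On $(\mathbb L^3)^m\oplus\mathbb S^3$, apply $B$ in the first $m$ factors and $F_{\theta,\kappa}$ in the last, where
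$$\kappa=4A\theta^2\pi,\qquad\pi=\sum_j\sigma_j(1-\sigma_j)+\Big(\sum_ja_j\sigma_j-b\Big)^2,\qquad\sigma_j=-\operatorname{Im}z_j.$$
This mapping is quadratic. Operator commutation in the first $m$ factors forces equal values of $\kappa$ at the two points, so the mapping is rigid by Prop. 4.2(a).

A solution of Subset Sum gives $\kappa=0$, and hence a solution of (1) by Prop. 4.2(d). Conversely, at a solution of (1), Prop. 4.2(c) gives $\pi<1/(4A)$. Round each $\sigma_j$ to a nearest $\hat\sigma_j\in\{0,1\}$. Since $|\sigma_j-\hat\sigma_j|\le2\sigma_j(1-\sigma_j)$,
$$\Big|\sum_ja_j\hat\sigma_j-b\Big|\le2A\pi+\sqrt\pi<1.$$
So $\hat\sigma$ solves Subset Sum. Finally, embed the algebra block diagonally in $\mathbb S^{2m+3}$ and apply Lemma 4.1. □

It remains to consider the weakest property in Chen's question. The next proposition shows that uniformity cannot be dropped from Prop. 3.2(b).

**Proposition 4.4** *For $\mathcal K=\mathbb R_+\times\mathcal K^3$, there is a strictly feasible polynomial mapping with the P-property for which (B) and (E) fail.*

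*Proof.* For $(\sigma;t,z)\in\mathbb R\oplus\mathbb L^3$, put
$$c=\tfrac14(\sigma^2t^3-t),\qquad b=t+c,\qquad a=c+\sigma^4t,$$
and define
$$F(\sigma;t,z)=\big(\sigma;\ b+a+\operatorname{Im}z,\ -z+i(z-b)\big).$$

Let $(h,k)$ be an operator commuting difference pair with $h\circ k\preceq0$, and denote differences by $\Delta$. The first factor gives $\Delta\sigma=0$. Operator commutation in the second factor gives $|\Delta z|^2=\Delta b\,\operatorname{Re}\Delta z$. If $\Delta t=0$, then $\Delta b=0$ and $h=0$.

Otherwise we may assume $\Delta t>0$. Then $\Delta b\ge\frac34\Delta t$ and $\Delta a\ge-\frac14\Delta t$. Also, $\Delta z=\Delta b\,e^{i\vartheta}\cos\vartheta$ for some $\vartheta$ with $|\vartheta|\le\pi/2$. In the Jordan frame $\frac12(1,\pm e^{i\vartheta})$, the eigenvalues of $h$ and $k$ are
$$h^\pm=\Delta t\pm\Delta b\cos\vartheta,\qquad k^\pm=\Delta a+\Delta b\,(1\mp\cos\vartheta)(1\mp\sin\vartheta).$$

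Case (1): If $\Delta a>0$, then $h^+k^+>0$.

Case (2): If $\Delta a\le0$, then $\Delta c<0$, both when $\sigma=0$ and when $\sigma\ne0$. Hence $\Delta b<\Delta t$, and both $h^\pm$ are positive. Moreover,
$$k^++k^-\ge2\Delta a+\Delta b>0.$$

Each case contradicts $h\circ k\preceq0$. So $F$ has the P-property. Since $F(0)=0$, this also gives $\mathrm{SOL}=\{0\}$.

At $\zeta=(\sigma;1/\sigma,1/\sigma)$, the eigenvalues of $\zeta$ and $F(\zeta)$ are paired as
$$(\sigma,\ \sigma),\qquad(2/\sigma,\ \sigma^3),\qquad(0,\ 2/\sigma+\sigma^3).$$
Thus $f(\zeta)\to0$ and $\|\zeta\|\to\infty$ as $\sigma\downarrow0$, so (B) and (E) fail.

Finally, $F\big(0;1,\frac38(1-i)\big)=(0;\frac18,0)$. By continuity, $\big(\sigma;1,\frac38(1-i)\big)$ is strictly feasible for small $\sigma>0$. □

## 5 Concluding Remarks

We have determined the symmetric cones on which the uniform P-property guarantees solvability, bounded level sets and a global error bound, both for continuous and for polynomial mappings. For the SOCCP, the answer to Chen's question under this property is affirmative for polynomial mappings, with the error bound in the Hölder form (6). It is negative for general smooth mappings on every non-polyhedral cone. The examples with unbounded solution sets, from Prop. 4.1 with $\Phi\equiv0$ and from Prop. 4.2(b), show that no other choice of merit function can restore bounded level sets.

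The distinction between the SOCCP and the SDCP comes from (8). In a product of second-order cones, every complementary pair lies in a subspace of operator commuting pairs that contains one of the subspaces $\{((I-T)z,-Tz)\mid z\in V\}$. This supplies the comparison point, and it is no longer true in rank three.

Two questions remain. We have not determined the best exponents in (6) in terms of the degree of $F$ and the dimension. Also, Prop. 4.4 does not decide whether every polynomial SOCCP with the non-uniform P-property is solvable.

## References

[1] S. Bi, S. Pan and J.-S. Chen, The same growth of FB and NR symmetric cone complementarity functions, *Optim. Lett.* 6 (2012) 153–162.

[2] A. Białynicki-Birula and M. Rosenlicht, Injective morphisms of real algebraic varieties, *Proc. Amer. Math. Soc.* 13 (1962) 200–203.

[3] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

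[4] A. Borel, Injective endomorphisms of algebraic varieties, *Arch. Math.* 20 (1969) 531–537.

[5] J.-S. Chen, A new merit function and its related properties for the second-order cone complementarity problem, *Pacific J. Optim.* 2 (2006) 167–179.

[6] J.-S. Chen and P. Tseng, An unconstrained smooth minimization reformulation of the second-order cone complementarity problem, *Math. Program.* 104 (2005) 293–327.

[7] X. Chi, Z. Wan and Z. Hao, A two-parametric class of merit functions for the second-order cone complementarity problem, *J. Appl. Math.* (2013), Article 571927.

[8] C. B. Chua and P. Yi, A continuation method for nonlinear complementarity problems over symmetric cones, *SIAM J. Optim.* 20 (2010) 2560–2583.

[9] F. Facchinei and J. Soares, A new merit function for nonlinear complementarity problems and a related algorithm, *SIAM J. Optim.* 7 (1997) 225–247.

[10] J. Faraut and A. Korányi, *Analysis on Symmetric Cones*, Oxford University Press, 1994.

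[11] M. S. Gowda and Y. Song, On semidefinite linear complementarity problems, *Math. Program.* 88 (2000) 575–587.

[12] M. S. Gowda, R. Sznajder and J. Tao, Some P-properties for linear transformations on Euclidean Jordan algebras, *Linear Algebra Appl.* 393 (2004) 203–232.

[13] K. Kurdyka, Injective endomorphisms of real algebraic sets are surjective, *Math. Ann.* 313 (1999) 69–82.

[14] X.-H. Miao and J.-S. Chen, Error bounds for symmetric cone complementarity problems, *Numer. Algebra Control Optim.* 3 (2013) 627–641.

[15] J. J. Moré, Coercivity conditions in nonlinear complementarity problems, *SIAM Rev.* 16 (1974) 1–16.

[16] S. Pan and J.-S. Chen, A linearly convergent derivative-free descent method for the second-order cone complementarity problem, *Optimization* 59 (2010) 1173–1197.

[17] J. Tao and M. S. Gowda, Some P-properties for nonlinear transformations on Euclidean Jordan algebras, *Math. Oper. Res.* 30 (2005) 985–1004.

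[18] K. Yamada, N. Yamashita and M. Fukushima, A new derivative-free descent method for the nonlinear complementarity problem, in *Nonlinear Optimization and Related Topics*, Kluwer, 2000.
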